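# A short proof of stability and state-norm estimation for switched systems under restricted switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns two theorems of Kundu on switched nonlinear systems with stable and unstable subsystems. The first establishes input/output-to-state stability (IOSS), and the second shows that a periodically switched scalar filter with suitable parameters estimates the norm of the state. Both assume linearly comparable Lyapunov-like functions, no two consecutive unstable subsystems, and an inequality on the dwell times. We derive both theorems, under weaker inequalities on the parameters, from one integral estimate. Its proof multiplies the Lyapunov-like function of the active subsystem by an explicit bounded weight. We do not count switches, sum over dwell intervals, or introduce an auxiliary estimator. A planar example shows that our stability inequality cannot be relaxed in terms of the same constants.

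## 1. Introduction

An upper bound on the size of the state is often available when the state itself cannot be reconstructed. For a system without switching, such a bound comes from feeding the magnitudes of the input and the output into a stable scalar filter, and the existence of a state-norm estimator is tied to IOSS [4, 11]. With switching there are two obstacles. A Lyapunov-like function may grow while an unstable subsystem is active, and it may jump upwards at a switch.

Müller and Liberzon [10] obtain IOSS and switched state-norm estimators from bounds on the average dwell time and on the activation time of unstable subsystems. Input-to-state stability (ISS) with nonlinear rates is treated in [7, 8]. Kundu [5] considers prescribed admissible switches and prescribed minimum and maximum dwell times. Using multiple Lyapunov-like functions [3], that paper identifies a class of stabilizing signals [5, Theorem 1] and gives an estimator for this class [5, Theorem 2]. Graph-theoretic conditions for IOSS follow in [6].

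The proof of the first theorem in [5] counts switches and activation times, iterates the Lyapunov inequalities, and bounds the resulting sums by geometric series. The proof of the second is considerably longer. It constructs an auxiliary estimator that knows the switching signal, and compares the periodic estimator with it by induction over the periods.

We replace both arguments by one lemma: up to a constant factor and a decaying term, the Lyapunov-like function is bounded by the response of a *time-invariant* first-order filter. IOSS follows because this filter is stable. The estimator theorem follows because a periodic scalar filter is comparable to the time-invariant filter with the same mean rate, so it only remains to compare two numbers.

The devices we use have a history. Weighting a Lyapunov function by a timer appears in [7, 9, 12], and a related time-varying correction in [1]. Linear interpolation over dwell intervals appears in [2]. The time-invariant filter is that of [11], and averaging a periodic coefficient is the scalar case of Floquet's reduction. Our contribution is a weight that can be written down directly from the restrictions in [5], and the observation that its decay rate is large enough to settle the estimator theorem as well. The proofs use no result from these references.

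**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{[0,t]}$ for its essential supremum on $[0,t]$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## 2. Problem statement

The setting is that of [5]. The switched system is

$$
\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)),\qquad x(0)=x_0\in\mathbb R^d. \tag{1}
$$

The finite index set $\mathcal P=\mathcal P_S\sqcup\mathcal P_U$ is divided into stable (IOSS) and unstable subsystems. The maps $f_p$ are locally Lipschitz, the maps $h_p$ are continuous, and all vanish at the origin. The input $v$ is measurable and essentially bounded.

The signal $\sigma:[0,\infty[\to\mathcal P$ is constant on the *dwell intervals* $[\tau_i,\tau_{i+1}[$, where $0=\tau_0<\tau_1<\cdots$. Given a set $E(\mathcal P)$ of ordered pairs of distinct indices and numbers $0<\delta\le\Delta$, we call $\sigma$ *admissible* if $(\sigma(\tau_i),\sigma(\tau_{i+1}))\in E(\mathcal P)$ and $\delta\le\tau_{i+1}-\tau_i\le\Delta$ for all $i$.

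As usual for IOSS [4], estimates along a solution are asserted at every $t\ge0$ at which the solution exists.

**Definition 1.** System (1) is *IOSS* under $\sigma$ if there are $\alpha,\chi_1,\chi_2\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that, for all $x_0$, $v$ and $t$,

$$
\alpha(\|x(t)\|)\le\beta(\|x_0\|,t)+\chi_1(\|v\|_{[0,t]})+\chi_2(\|y\|_{[0,t]}). \tag{2}
$$

The same property without the output term is *ISS*.

**Definition 2** ([5, 10]). A system with state $z$, driven by $(v,y)$, is a *state-norm estimator* for (1) if

(a) it is ISS with respect to $(v,y)$, and

(b) there are $\overline\beta\in\mathcal{KL}$ and $\overline\chi\in\mathcal K_\infty$ such that, for all initial states $x_0,z_0$, all $v$ and all $t$,

$$
\|x(t)\|\le\overline\beta(\|x_0\|+\|z_0\|,t)+\overline\chi(\|z(t)\|). \tag{3}
$$

The two problems are to establish (2) for the class of signals proposed in [5], and to verify Definition 2 for the estimator proposed there. Both objects are recalled in Section 4.

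## 3. Preliminaries

The following are the standing assumptions of [5].

**Assumption 1.** There are $C^1$ functions $V_p:\mathbb R^d\to[0,\infty[$, functions $\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\mathcal K_\infty$ and constants $\lambda_s,\lambda_u>0$ such that, for all $p$, $\xi$ and $\eta$,

$$
\underline\alpha(\|\xi\|)\le V_p(\xi)\le\overline\alpha(\|\xi\|), \tag{4}
$$

$$
\frac{\partial V_p}{\partial\xi}f_p(\xi,\eta)\le\gamma_1(\|\eta\|)+\gamma_2(\|h_p(\xi)\|)+
\begin{cases}-\lambda_sV_p(\xi),&p\in\mathcal P_S,\\ \phantom{-}\lambda_uV_p(\xi),&p\in\mathcal P_U.\end{cases} \tag{5}
$$

**Assumption 2.** There is $\mu\ge1$ such that

$$
V_q\le\mu V_p\qquad\text{for all }(p,q)\in E(\mathcal P). \tag{6}
$$

We abbreviate $\overline\gamma(t):=\gamma_1(\|v(t)\|)+\gamma_2(\|y(t)\|)\ge0$.

## 4. Main results

### 4.1. Input/output-to-state stability

**Definition 3** ([5]). Fix $\check\delta,\hat\Delta\in[\delta,\Delta]$. The class $\mathcal S'_{\mathcal R}$ consists of the admissible signals for which

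- (C1) no switch leads from an unstable subsystem to an unstable subsystem;
- (C2) every dwell interval on a stable subsystem has length at least $\check\delta$;
- (C3) every dwell interval on an unstable subsystem has length at most $\hat\Delta$.

The dwell-time hypothesis of [5] is

$$
-\lambda_s\frac{\check\delta}{\Delta}+\lambda_s\frac{\check\delta}{2\delta}+\lambda_u\frac{\hat\Delta}{2\delta}+\frac{\ln\mu}{\delta}<0. \tag{7}
$$

The number that governs our argument is

$$
\lambda:=\frac{\lambda_s\check\delta-\lambda_u\hat\Delta-2\ln\mu}{\check\delta+\hat\Delta}. \tag{8}
$$

It is the mean decay rate over a shortest stable interval, a longest unstable interval and two switches.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\lambda>0$, which is the case whenever (7) holds. Then (1) is IOSS under every $\sigma\in\mathcal S'_{\mathcal R}$, and the functions in (2) can be chosen independently of $\sigma$.*

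**Remark 1.** Theorem 1 contains [5, Theorem 1], including its uniformity in $\sigma$. That theorem also assumes that each unstable subsystem has an admissible switch to a stable one, which we do not need. We do not claim the inequality $\lambda>0$ as a new criterion. For a cycle of one stable and one unstable subsystem it is the contractivity condition of [6, Proposition 1].

### 4.2. State-norm estimation

Let $\lambda_s^*,\lambda_u^*,\tilde\delta,\tilde\Delta>0$. The estimator of [5] is

$$
\dot z(t)=a(t)z(t)+\overline\gamma(t),\qquad z(0)=z_0\ge0, \tag{9}
$$

where $a$ has period $\tilde\delta+\tilde\Delta$, equals $-\lambda_s^*$ on $]0,\tilde\delta]$, and equals $\lambda_u^*$ on $]\tilde\delta,\tilde\delta+\tilde\Delta]$. The hypotheses of [5, Theorem 2] include the following inequalities, numbered (14), (16) and (17) there:

$$
\frac{\ln\mu}{\delta}-(\lambda_s-\lambda_s^*)+(\lambda_s-\lambda_s^*+\lambda_u-\lambda_u^*)\frac{\hat\Delta}{2\delta}<0, \tag{10}
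$$

$$
-\lambda_s^*+(\lambda_s^*+\lambda_u^*)\frac{\tilde\Delta}{\tilde\delta+\tilde\Delta}<0, \tag{11}
$$

$$
(\tilde\delta+\tilde\Delta)\frac{\hat\Delta}{2\delta}\le\tilde\Delta. \tag{12}
$$

The mean of $-a$ over a period is

$$
\lambda^*:=\lambda_s^*-(\lambda_s^*+\lambda_u^*)\frac{\tilde\Delta}{\tilde\delta+\tilde\Delta}. \tag{13}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $0<\lambda^*\le\lambda$, which is the case whenever (10)–(12) hold. Then (9) is a state-norm estimator for (1) under every $\sigma\in\mathcal S'_{\mathcal R}$, and the functions in (3) can be chosen independently of $\sigma$.*

This contains [5, Theorem 2]. The remaining conditions imposed on the estimator, numbered (12), (13) and (15) in [5], are not needed.

**Remark 2.** One could also approach Theorem 1 through the general theorems of [10], or by adapting the timer constructions of [7, 12]. These start from bounds on the number of switches and on the unstable activation time in an arbitrary time window. Such bounds must first be extracted from (C1)–(C3), with allowance for the incomplete dwell intervals at both ends, and a self-contained account must then prove the general theorem. Our weight is checked on one dwell interval and at one switch. Likewise, Theorem 2 needs no comparison between the switching instants of (1) and those of (9).

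## 5. A numerical example

The constants reported in [5, Section 5] are $\lambda_s=3.5$, $\lambda_u=0.73$, $\mu=2$, $\delta=\check\delta=3.5$ and $\Delta=\hat\Delta=4$. The estimator has $\lambda_s^*=3$, $\lambda_u^*=0.75$, $\tilde\delta=3$ and $\tilde\Delta=4.2$. For any family satisfying Assumptions 1 and 2 with these constants, both theorems apply because

$$
0<\lambda^*=0.8125<\lambda\approx1.059.
$$

They still apply if $\Delta$ is increased to $7$ or more, although (7) then fails.

The rate $\lambda$ is attained, for these or any other values of the constants. Take $\mathcal P_S=\{1\}$ and $\mathcal P_U=\{2\}$, allow both switches, and put $h_p=0$ and $f_p(x,v)=A_px$ on $\mathbb R^2$, where

$$
A_1=-\frac{\lambda_s}{2}\mathrm{Id}+\frac{\pi}{2\check\delta}D_1^{-1}JD_1,\qquad
A_2=\frac{\lambda_u}{2}\mathrm{Id}+\frac{\pi}{2\hat\Delta}D_2^{-1}JD_2,
$$

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad D_1=\operatorname{diag}(1,\sqrt\mu),\qquad D_2=\operatorname{diag}(\sqrt\mu,1).
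$$

The functions $V_p(x)=\|D_px\|^2$ satisfy Assumptions 1 and 2. Since $e^{\pi J/2}=J$, the standard basis vectors satisfy

$$
e^{\check\delta A_1}\mathbf e_2=-\sqrt\mu\,e^{-\lambda_s\check\delta/2}\,\mathbf e_1,\qquad
e^{\hat\Delta A_2}\mathbf e_1=\sqrt\mu\,e^{\lambda_u\hat\Delta/2}\,\mathbf e_2.
$$

Start at $x_0=\mathbf e_2$ and alternate subsystem 1 for time $\check\delta$ with subsystem 2 for time $\hat\Delta$. This signal lies in $\mathcal S'_{\mathcal R}$, and $\|x(t)\|^2=e^{-\lambda t}$ whenever $t$ is a multiple of $\check\delta+\hat\Delta$. In particular, this system is not IOSS if $\lambda\le0$.

## 6. Concluding remarks

Under Assumptions 1 and 2 and for signals in $\mathcal S'_{\mathcal R}$, the two theorems of [5] reduce to the inequalities $\lambda>0$ and $0<\lambda^*\le\lambda$. The switching inside the estimator is inessential. When $\lambda>0$, the proof of Theorem 2 with $a\equiv-\lambda$ shows that $\dot z=-\lambda z+\overline\gamma$, $z_0\ge0$, is also a state-norm estimator. Our weight relies on (C1), so consecutive unstable subsystems are not covered.

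## 7. Proofs of the results

For $\kappa>0$ define

$$
I_\kappa(t):=\int_0^te^{-\kappa(t-s)}\,\overline\gamma(s)\,ds.
$$

This is nonincreasing in $\kappa$, and

$$
I_\kappa(t)\le\frac{\gamma_1(\|v\|_{[0,t]})+\gamma_2(\|y\|_{[0,t]})}{\kappa}. \tag{14}
$$

Rearranging (8) gives two expressions for one constant:

$$
K:=(\lambda_s-\lambda)\check\delta=(\lambda_u+\lambda)\hat\Delta+2\ln\mu. \tag{15}
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\lambda>0$, and let $\sigma\in\mathcal S'_{\mathcal R}$. Then every solution of (1) satisfies*

$$
\underline\alpha(\|x(t)\|)\le e^K\Bigl(e^{-\lambda t}\,\overline\alpha(\|x_0\|)+I_\lambda(t)\Bigr). \tag{16}
$$

*Proof.* Let $\varphi$ be affine on each dwell interval $[\tau_i,\tau_{i+1}[$, running

- from $0$ up to $K$ if the active subsystem is stable;
- from $K-\ln\mu$ down to $\ln\mu$ if it is unstable.

By (15), $K>2\ln\mu\ge0$, so $0\le\varphi\le K$. Put

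$$
W(t):=e^{\varphi(t)}\,V_{\sigma(t)}(x(t)).
$$

*Between switches*, $W$ is locally absolutely continuous. By (C2), (C3) and (15),

$$
\dot\varphi\le\frac K{\check\delta}=\lambda_s-\lambda\quad\text{on stable intervals},\qquad
\dot\varphi\le-\frac{K-2\ln\mu}{\hat\Delta}=-\lambda_u-\lambda\quad\text{on unstable intervals}.
$$

In both cases (5) gives $\dot W\le-\lambda W+e^K\overline\gamma$ almost everywhere.

*At a switch*, $\varphi$ drops by $K$ if both subsystems are stable, and by $\ln\mu$ if exactly one is. By (C1) there is no other case. Thus $\varphi$ drops by at least $\ln\mu$, and (6) gives $W(\tau_i)\le W(\tau_i^-)$.

Consequently $e^{\lambda t}W(t)-e^K\int_0^te^{\lambda s}\,\overline\gamma(s)\,ds$ is nonincreasing, so

$$
W(t)\le e^{-\lambda t}W(0)+e^KI_\lambda(t).
$$

Finally, (4) gives $W(t)\ge\underline\alpha(\|x(t)\|)$ and $W(0)\le e^K\overline\alpha(\|x_0\|)$. ∎

*Proof of Theorem 1.* If (7) holds, multiplying it by $2\delta$ and using $\delta\le\Delta$ gives

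$$
\lambda_u\hat\Delta+2\ln\mu<\lambda_s\check\delta\Bigl(\frac{2\delta}{\Delta}-1\Bigr)\le\lambda_s\check\delta,
$$

so $\lambda>0$. Whenever $\lambda>0$, inequalities (16) and (14) yield (2) with

$$
\alpha=e^{-K}\underline\alpha,\qquad\beta(r,t)=e^{-\lambda t}\,\overline\alpha(r),\qquad\chi_1=\gamma_1/\lambda,\qquad\chi_2=\gamma_2/\lambda.
$$

None of these functions depends on $\sigma$. ∎

*Proof of Theorem 2.* If (10)–(12) hold, we use in turn (11), (12), (10) and $2\delta\le\check\delta+\hat\Delta$ to get

$$
\begin{aligned}
0<\lambda^*&\le\lambda_s^*-\frac{(\lambda_s^*+\lambda_u^*)\hat\Delta}{2\delta}
<\lambda_s-\frac{(\lambda_s+\lambda_u)\hat\Delta+2\ln\mu}{2\delta}\\
&\le\lambda_s-\frac{(\lambda_s+\lambda_u)\hat\Delta+2\ln\mu}{\check\delta+\hat\Delta}=\lambda.
\end{aligned}
$$

Now assume only that $0<\lambda^*\le\lambda$. The function $a+\lambda^*$ is periodic with mean zero, so its primitive is bounded. Hence there is $L\ge0$, depending only on $a$, such that

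$$
\Bigl|\int_s^ta(r)\,dr+\lambda^*(t-s)\Bigr|\le L\qquad\text{for all }0\le s\le t.
$$

The solution of (9) is $z(t)=e^{\int_0^ta}z_0+\int_0^te^{\int_s^ta}\,\overline\gamma(s)\,ds$. Since $z_0\ge0$ and $\overline\gamma\ge0$, it follows that

$$
e^{-L}I_{\lambda^*}(t)\le z(t)\le e^L\bigl(e^{-\lambda^*t}z_0+I_{\lambda^*}(t)\bigr)
$$

for every measurable, locally essentially bounded pair $(v,y)$.

In particular $z\ge0$, and the upper bound together with (14) shows that (9) is ISS. The lower bound gives $I_\lambda\le I_{\lambda^*}\le e^Lz$, so by (16),

$$
\underline\alpha(\|x(t)\|)\le e^{K-\lambda t}\,\overline\alpha(\|x_0\|)+e^{K+L}z(t).
$$

Since $\underline\alpha^{-1}(b+c)\le\underline\alpha^{-1}(2b)+\underline\alpha^{-1}(2c)$ for $b,c\ge0$, we obtain (3) with

$$
\overline\beta(r,t)=\underline\alpha^{-1}\bigl(2e^{K-\lambda t}\,\overline\alpha(r)\bigr),\qquad
\overline\chi(r)=\underline\alpha^{-1}\bigl(2e^{K+L}r\bigr).
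$$

Neither function depends on $\sigma$. ∎
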